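# Rigidity of generating spaces of cones and a sharp gap for the Riesz decomposition property

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cone with empty interior becomes solid in each of its generating spaces $X_u$, the normed space whose unit ball is the order interval $[-u,u]$. In a Banach lattice all generating spaces are isometric to $C(K)$-spaces. We prove an isomorphic converse. If the generating spaces of a closed reproducing cone in a Banach space are all within Banach–Mazur distance $\lambda<(1+\sqrt2)/2$ of $C(K)$-spaces, then the cone is a lattice cone. This follows from a gap theorem valid in every ordered vector space: the constant with which the Riesz decomposition property holds is either $1$ or at least $\sqrt2$, and $\sqrt2$ is attained. When the isomorphism constants are arbitrary, the ambient Banach space still has the Gordon–Lewis property, but it need not be isomorphic to a complemented subspace of a Banach lattice. Applications to box constraints and cone-Lipschitz mappings are given.

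## 1 Introduction

Most ordering cones met in infinite dimensional optimization have no interior point. Cheng and Mao [8] proposed to work instead in the *generating spaces* of such a cone $C\subset X$. For $u\in C$ put
$$B_u=[-u,u],\qquad X_u=\bigcup_{n\ge1}nB_u,\qquad \|x\|_u=\inf\{t>0:x\in tB_u\}.$$
Then $u$ is an interior point of $C\cap X_u$ in $X_u$, and Lagrange multipliers can be sought in $X_u^*$. The method is useful when $X_u$ can be identified. For a Banach lattice, $X_u$ is isometric to a $C(K)$-space by Kakutani's theorem. For the cone of an unconditional basis, it is isometric to $\ell_\infty$ at every nonsupport point $u$; this is the congruence theorem of [8, Section 5]. One aim of [8] is to extend such representations to general separable spaces. Since an isomorphism is enough to describe the multipliers, the following problem arises.

**Problem 1.1.** *Suppose that the generating spaces of a closed reproducing cone $C\subset X$ are isomorphic to $\ell_\infty$, or to $C(K)$-spaces.*

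*I. If the isomorphism constants are small, must $C$ be a lattice cone?*

*II. What can be said about $X$ if they are not small?*

The isometric theory is classical. A complete order unit space is an $L_1$-predual if and only if it has the Riesz decomposition property (Lindenstrauss [17]), that is, if and only if its state space is a Choquet simplex [1]. Isomorphisms with small bound were studied by Amir [3] and Cambern [7] for $C(K)$-spaces, and by Chu and Cohen [9] for spaces of affine functions. These results concern one fixed order unit. No single generating space can answer Problem 1.1 I, even in dimension three (Example 3.2), so the unit must be allowed to move.

We use the following invariant. Let $r(u)$ be the infimum of all $c\ge1$ such that for any $x,y\in B_u$ there is $w$ with
$$\pm(x+y)\le cu+w,\qquad \pm(x-y)\le cu-w.\tag{1}$$
We call $r(C)=\sup_{u\in C}r(u)$ the *Riesz constant* of $C$. Always $1\le r(C)\le2$, and the Riesz decomposition property says that $c=1$ is always possible.

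In probabilistic physical theories, (1) is the condition for two noisy binary measurements to be compatible [6]. Plávala [19] and Kuramochi [16] showed that compatibility without noise characterizes simplices. Aubrun, Lami, Palazuelos and Plávala [5] found a planar configuration witnessing every finite dimensional cone that is not simplicial. These statements give no bound independent of the cone. For a cone over the unit ball of a normed space of dimension at least two, $r(C)\ge\sqrt2$ follows from the lower bound for the James constant [12]. For positive operators, the value $\sqrt2$ is Tsirelson's bound [10]. We know of no earlier uniform bound for general cones.

Put $\lambda_0=(1+\sqrt2)/2$. In the first part of the paper (Sections 2–7) we prove the following.

*(1) Every cone in a real vector space satisfies $r(C)=1$ or $r(C)\ge\sqrt2$. A closed normal cone in a Banach space with $r(C)<\sqrt2$ has the Riesz decomposition property. The number $\sqrt2$ is best possible (Theorem 4.4).*

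*(2) A closed reproducing cone whose generating spaces are all within a fixed distance $\lambda<\lambda_0$ of $C(K)$-spaces, or merely $\lambda$-complemented in them, is a lattice cone (Theorem 5.3).*

*(3) In a separable Banach space, a closed reproducing cone is the cone of an unconditional basis if and only if its generating spaces at nonsupport points are all within a fixed distance $\lambda<\lambda_0$ of $\ell_\infty$ (Theorem 6.1).*

*(4) With arbitrary constants in (2), $X$ has the Gordon–Lewis property (Theorem 7.1). With distance $6$ in (3), $X$ need not be isomorphic to a complemented subspace of a Banach lattice (Theorem 7.2).*

We do not claim that $\lambda_0$ is optimal. For the complemented version of (2), the best constant lies between $\lambda_0>1.207$ and $1.44$ (Example 3.3). The second part (Section 8) treats box constraints and cone-Lipschitz mappings.

All spaces are real. A *cone* is a nonempty set $C$ closed under addition and multiplication by nonnegative scalars, with $C\cap(-C)=\{0\}$. The Banach–Mazur distance is denoted by $d$.

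## 2 Preliminaries

A cone $C\subset X$ is *reproducing* if $C-C=X$. If $X$ is a Banach space, $C$ is *normal* if there is $M$ such that $\|x\|\le M\|u\|$ whenever $x\in B_u$.

The cone has the *Riesz decomposition property* (RDP) if $B_{a+b}=B_a+B_b$ for all $a,b\in C$. Equivalently, whenever $x_1,x_2\le y_1,y_2$, some $z$ satisfies $x_1,x_2\le z\le y_1,y_2$ [2]. We write $u\sim v$ if $k^{-1}u\le v\le ku$ for some $k\ge1$. In this case $X_u=X_v$.

**Definition 2.1.** i) A set $D\subset C$ is *admissible* if it is a union of $\sim$-classes and $C\subset\bigcup_{e\in D}X_e$.

ii) For a nonzero normed space $E$, let $\gamma(E)$ be the infimum of $\|S\|\|T\|$ over all compact Hausdorff $K$ and all $T:E\to C(K)$, $S:C(K)\to E$ with $ST=\mathrm{id}_E$. Put $\gamma(\{0\})=1$.

The cone $C$ itself is admissible. In a Banach space, the set $C_N$ of nonsupport points consists of those $u\in C$ at which every nonzero continuous positive functional is strictly positive. Since $C_N+C\subset C_N$, it is admissible whenever it is nonempty. Clearly $\gamma(E)\le d(E,C(K))$, and $E$ is complete if $\gamma(E)<\infty$.

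**Lemma 2.2.** *Let $u\in C$, $\theta\ge0$ and $c=1+2\theta$. Then (1) is solvable for all $x,y\in B_u$ if and only if*
$$B_u\subset B_{a+\theta u}+B_{b+\theta u}\quad\text{whenever } a,b\in C,\ a+b=u.\tag{2}$$

*Proof.* The decompositions of $u$ correspond to the points $y=a-b$ of $B_u$. Write $x'=(x+w)/2$ and $x''=(x-w)/2$. The conditions $x'\in B_{a+\theta u}$ and $x''\in B_{b+\theta u}$ read $\pm(x+w)\le cu+y$ and $\pm(x-w)\le cu-y$. These are the four inequalities (1). ∎

Fix $e\in C$, and let $X_e^*$ be the space of linear functionals on $X_e$ that are bounded on $B_e$. It contains all positive functionals. For $f\in X_e^*$ and $v\in C\cap X_e$ put
$$N_f(v)=\sup\{f(x):x\in B_v\}.$$

**Lemma 2.3.** *i) If $\ell\in X_e^*$ and $\pm f\le\ell$, then $N_f\le\ell$ on $C\cap X_e$.*

*ii) For every $u\sim e$ there is such an $\ell$ with $\ell(u)=N_f(u)$.*

*Proof.* i) For $x\in B_v$ we have $2f(x)=f(v+x)-f(v-x)\le2\ell(v)$.

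ii) Since $B_v+B_{v'}\subset B_{v+v'}$, the function $N_f$ is concave and positively homogeneous. The point $u$ is algebraically interior to its domain. By the Hahn–Banach theorem there is a linear $\ell\ge N_f$ with equality at $u$. As $\pm v\in B_v$, we get $\pm f\le\ell$. ∎

**Lemma 2.4.** *Let $C$ be a closed cone in a Banach space $X$.*

*i) If $C$ is normal, every $X_u$ is a Banach space.*

*ii) If $X_e$ is complete for all $e$ in an admissible set, then $C$ is normal.*

*iii) If $C$ is reproducing, there is $M_0$ such that every $x$ lies in some $B_v$ with $\|v\|\le M_0\|x\|$.*

*Proof.* i) The set $B_u$ is closed, bounded and absolutely convex.

ii) Since $B_e$ is closed in $X$, the inclusion $X_e\to X$ has closed graph. Hence all order intervals are bounded. If $C$ were not normal, there would be $x_n\in B_{v_n}$ with $\|v_n\|\le2^{-n}$ and $\|x_n\|\ge n$. All $x_n$ would lie in $B_v$ for $v=\sum v_n$, a contradiction.

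iii) This is the Krein–Šmulian theorem on reproducing cones [2]. ∎

We shall also use two classical results.

**Theorem 2.5** (see [1, Chapter II] and [2]). *Let $(E,e)$ be a complete Archimedean order unit space with RDP.*

*i) $E^*$ is a Dedekind complete vector lattice, and $|f|(u)=N_f(u)$ for $u\ge0$.*

*ii) (Bauer) If the set of pure states is $w^*$-closed, then $E$ is a vector lattice.*

**Theorem 2.6** (Amir [3], Cambern [7]). *If $d(C(K),C(K'))<2$, then $K$ and $K'$ are homeomorphic.*

## 3 Examples of Riesz constants and generating spaces

**Example 3.1.** Let $C$ be the cone of positive Hilbert–Schmidt operators on a Hilbert space of dimension at least two. Then $r(C)=\sqrt2$, by the following standard computation.

For self-adjoint contractions $x_0,y_0$ put $w_0=(x_0y_0+y_0x_0)/(2\sqrt2)$. The scalar inequality $\pm t\le(t^2+2)/(2\sqrt2)$ gives
$$\pm(x_0+y_0)\le\sqrt2\,I+w_0,\qquad\pm(x_0-y_0)\le\sqrt2\,I-w_0 .$$
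Every element of $B_u$ has the form $u^{1/2}x_0u^{1/2}$ with $x_0$ a self-adjoint contraction. Hence $r(u)\le\sqrt2$.

Conversely, let $u$ be a projection of rank two, and let $x,y$ be anticommuting symmetries of its range. Both $x+y$ and $x-y$ have trace norm $2\sqrt2$. Compressing (1) to the range of $u$, we get $2c\pm\operatorname{tr}(uw)\ge2\sqrt2$. Hence $c\ge\sqrt2$.

**Example 3.2.** Let $X=\{x\in\mathbb R^4:x_1+x_2=x_3+x_4\}$ and $C=X\cap\mathbb R^4_+$. This three dimensional cone has four extreme rays, so it is not a lattice cone. For $u=(1,\varepsilon,1,\varepsilon)$, the map $x\mapsto(x_1,x_2/\varepsilon,x_4/\varepsilon)$ shows that $d(X_u,\ell_\infty^3)\le1+2\varepsilon$. Thus there is no gap for a single generating space.

**Example 3.3.** Let $C$ be the cone of positive semidefinite real $2\times2$ matrices, which is not a lattice cone. Each $X_u$ has dimension at most one or is isometric to $\operatorname{span}\{1,\cos t,\sin t\}\subset C(\mathbb T)$. The Fourier projection gives
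$$\gamma(X_u)\le\frac1{2\pi}\int_{-\pi}^{\pi}|1+2\cos t|\,dt=\frac13+\frac{2\sqrt3}\pi<1.44 .$$

## 4 A gap theorem

We will show that if $r(C)<\sqrt2$, then the slope of $N_f$ along a segment is Hölder continuous with an exponent larger than one. The exponent comes from the next lemma.

**Lemma 4.1.** *Let $0<\theta<(\sqrt2-1)/2$, $p=1+\theta$ and $q=\theta$. There are $\alpha\in(0,\frac12)$ and $A>0$ with the following property. If $0<\eta\le M$ and $h:(0,\infty)^2\to[0,\infty)$ satisfies*
$$h(s,t)\le h(ps,qt)+h(qs,pt),\tag{3}$$
$$h(s,t)\le\min\{\eta s+Mt,\ Ms+\eta t\},\tag{4}$$
*then $h(1,1)\le AM^{\alpha}\eta^{1-\alpha}$.*

*Proof.* We have $4pq=(1+2\theta)^2-1<1$. So we can fix $\alpha\in(0,\frac12)$, close to $\frac12$, with
$$\kappa:=p^{1-\alpha}q^\alpha+p^\alpha q^{1-\alpha}<1.$$
The function $H(s,t)=s^{1-\alpha}t^\alpha+s^\alpha t^{1-\alpha}$ satisfies
$$H(ps,qt)+H(qs,pt)=\kappa H(s,t).$$
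Put $m(s,t)=\min\{s/t,t/s\}$ and $\rho=\eta/M$. By (4),
$$h/H\le(\eta+Mm)\,m^{-\alpha}.$$
Hence the supremum $\Lambda$ of $h/H$ on the set $\{m\ge\rho q/p\}$ is finite.

If $m(s,t)\ge\rho$, both points on the right of (3) belong to this set, so $h(s,t)/H(s,t)\le\kappa\Lambda$. If $\rho q/p\le m(s,t)<\rho$, then $h(s,t)/H(s,t)\le2\eta(\rho q/p)^{-\alpha}$. Since $\kappa<1$, it follows that $\Lambda\le2\eta(\rho q/p)^{-\alpha}$. Finally $h(1,1)\le2\Lambda$, so $A=4(p/q)^\alpha$ works. ∎

**Proposition 4.2.** *Let $C$ be a cone in a real vector space, $e\in C$ and $0<\theta<(\sqrt2-1)/2$. Suppose that*
$$N_g(u)\le N_g(a+\theta u)+N_g(b+\theta u)\tag{5}$$
*for all $g\in X_e^*$ and all $a,b\in C$ with $u=a+b\sim e$. Then*
$$N_f(u_0+u_1)=N_f(u_0)+N_f(u_1)$$
*for all $f\in X_e^*$ and all $u_0,u_1\sim e$.*

*Proof.* Put $v=u_0+u_1$, $z=u_1-u_0$ and $u_\tau=u_0+\tau z$ for $0\le\tau\le1$. Choose $0<\delta\le\frac12$ with $\delta v\le u_0,u_1$. Then
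$$\delta v\le u_\tau\le v,\qquad \delta z\in B_{u_\tau}.$$
We may assume $N_f(v)\le1$. By Lemma 2.3 choose $\ell_\tau\ge\pm f$ with $\ell_\tau(u_\tau)=N_f(u_\tau)$. Then $\ell_\tau\ge0$ and $\ell_\tau(v)\le1/\delta$.

Fix $\sigma,\tau\in[0,1]$, and write $u=u_\tau$ and $g=\ell_\sigma-\ell_\tau$. Lemma 2.3 i) gives $g(u_\sigma)\le0\le g(u_\tau)$. Therefore
$$0\le g(u)\le|\sigma-\tau|\,|g(z)|.\tag{6}$$

We next bound $g(z)$ in terms of $g(u)$. Let $0<\varepsilon<1$, and choose $y\in B_u$ with $f(y)>N_f(u)-\varepsilon$. Put
$$a=\frac{u+y}2,\quad b=\frac{u-y}2,\quad \varphi=\ell_\sigma+\ell_\tau-2f,\quad\psi=\ell_\sigma+\ell_\tau+2f.$$
Then $a,b\in C$, and both $\varphi$ and $\psi$ dominate $\pm g$. In particular they are positive. Moreover,
$$\varphi(a)+\psi(b)=g(u)+2\big(\ell_\tau(u)-f(y)\big)\le g(u)+2\varepsilon=:\eta,$$
$$\max\{\varphi(b),\psi(a)\}\le(\varphi+\psi)(v)\le4/\delta=:M.$$
Note that $0<\eta\le1/\delta+2\le M$.

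Define $h(s,t)=N_g(sa+tb)$. By Lemma 2.3 i), $h(s,t)$ is at most $\varphi(sa+tb)$ and at most $\psi(sa+tb)$. Hence (4) holds. Since $sa+tb\sim e$, we may apply (5) to the pair $sa,tb$, and this gives (3). Apply Lemma 4.1 and let $\varepsilon\to0$. We obtain
$$\delta|g(z)|\le N_g(u)\le AM^\alpha g(u)^{1-\alpha}.\tag{7}$$

Combining (6) and (7) gives
$$|\ell_\sigma(z)-\ell_\tau(z)|\le M(A/\delta)^{1/\alpha}\,|\sigma-\tau|^{(1-\alpha)/\alpha}.$$
The constant does not depend on $\sigma,\tau$, and the exponent exceeds $1$. So $\ell_\tau(z)$ is a constant $k$. By Lemma 2.3 i),
$$N_f(u_\sigma)\le\ell_\tau(u_\sigma)=N_f(u_\tau)+(\sigma-\tau)k.$$
Exchanging $\sigma$ and $\tau$ gives equality. Thus $\tau\mapsto N_f(u_\tau)$ is affine, and $N_f(v)=2N_f(u_{1/2})=N_f(u_0)+N_f(u_1)$. ∎

**Theorem 4.3.** *Let $C$ be a cone in a real vector space $X$, and let $e\in C$ satisfy $\sup_{u\sim e}r(u)<\sqrt2$.*

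*i) $r(u)=1$ for all $u\sim e$.*

*ii) If $X$ is a Banach space, $C$ is closed and $X_e$ is complete, then $C\cap X_e$ has RDP.*

*Proof.* i) By Lemma 2.2, inequality (5) holds for some $0<\theta<(\sqrt2-1)/2$. By Proposition 4.2, for $u_0,u_1\sim e$ the convex sets $B_{u_0+u_1}$ and $B_{u_0}+B_{u_1}$ have the same support function. So they have the same closure for the seminorm $\|\cdot\|_e$.

Let $a,b\in C\cap X_e$ and $\varepsilon>0$. Taking $u_0=a+\frac\varepsilon2e$ and $u_1=b+\frac\varepsilon2e$, we get
$$B_{a+b}\subset B_{u_0}+B_{u_1}+\tfrac\varepsilon2B_e\subset B_{a+\varepsilon e}+B_{b+\varepsilon e}.\tag{8}$$
Now i) follows from Lemma 2.2.

ii) We use the classical method of successive approximation (compare [17]). Let $x_1,x_2\le y_1,y_2$ in $X_e$. Put
$$a=y_2-x_1,\qquad b=y_1-x_2,\qquad x=(y_1-x_1)-(y_2-x_2)\in B_{a+b}.$$
Decompose $x=x'+x''$ according to (8). The point $z=x_1+(a+x')/2=y_1-(b+x'')/2$ satisfies
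$$x_i-\varepsilon e\le z\le y_j+\varepsilon e\qquad(i,j=1,2).$$

Write $x\ll y$ if $x+\varepsilon e\le y$ for some $\varepsilon>0$. The preceding step shows that $\ll$ admits interpolation between two pairs. By induction it admits interpolation between any two nonempty finite sets.

Choose $z_0$ with $x_i-e\ll z_0\ll y_j+e$. Suppose that $x_i-2^{-n}e\ll z_n\ll y_j+2^{-n}e$. Let $z_{n+1}$ interpolate, for $\ll$, between the sets
$$\{x_1-2^{-n-1}e,\ x_2-2^{-n-1}e,\ z_n-2^{-n}e\}$$
and
$$\{y_1+2^{-n-1}e,\ y_2+2^{-n-1}e,\ z_n+2^{-n}e\}.$$
Then $\|z_{n+1}-z_n\|_e\le2^{-n}$. Since $C$ is closed, the limit $z\in X_e$ satisfies $x_i\le z\le y_j$. ∎

**Theorem 4.4 (Gap theorem).** *i) Every cone $C$ in a real vector space satisfies $r(C)=1$ or $r(C)\ge\sqrt2$.*

*ii) A closed normal cone in a Banach space has RDP if and only if $r(C)<\sqrt2$.*

*iii) Neither statement holds with a larger number in place of $\sqrt2$.*

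*Proof.* Apply Theorem 4.3 to every $e\in C$. For ii), use Lemma 2.4 i), and note that the identity $B_{a+b}=B_a+B_b$ takes place in $X_{a+b}$. Conversely, RDP gives $r(C)=1$ by Lemma 2.2. Statement iii) follows from Example 3.1. ∎

In particular, a compact convex set $K$ in a locally convex space is either a Choquet simplex or satisfies $r(A(K)^+)\ge\sqrt2$.

## 5 Generating spaces near $C(K)$-spaces

In this section $C$ is a closed cone in a Banach space $X$.

**Lemma 5.1.** *Let $u\in C$ and $\gamma(X_u)<1+\theta$.*

*i) For any $z_1,z_2,z_3\in X_u$ there is $z\in X_u$ with the following property: whenever an interval $[v,v+2u]\subset X_u$ contains two of the three points, we have $v-\theta u\le z\le v+(2+\theta)u$.*

*ii) Inclusion (2) holds. Hence $r(u)\le2\gamma(X_u)-1$.*

*Proof.* i) Factor the identity of $X_u$ as $ST$ through $C(K)$, with $\|T\|\le1$ and $\|S\|\le1+\theta$. Let $m$ be the pointwise median of $Tz_1,Tz_2,Tz_3$, and put $z=Sm$. The median of three numbers lies between any two of them. Hence $\|m-T(v+u)\|\le1$, and so $\|z-(v+u)\|_u\le1+\theta$.

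ii) Let $u=a+b$ with $a,b\in C$, and let $x\in B_u$. Apply i) to $x,a,-a$. The intervals $[-a,-a+2u]$ and $[a-2u,a]$ both contain $a$ and $-a$. Hence $z\in B_{a+\theta u}$. The interval $[x-b,x-b+2u]$ contains $x$ and $a$, and $[x+b-2u,x+b]$ contains $x$ and $-a$. Hence $x-z\in B_{b+\theta u}$. ∎

**Lemma 5.2.** *Suppose that $C\cap X_e$ has RDP and that $\gamma(X_u)<\frac32$ for every $u\sim e$. Then $X_e$ is a vector lattice.*

*Proof.* By Theorem 2.5 ii), it suffices to show that every $w^*$-limit $\varphi$ of pure states of $X_e$ is pure. Suppose that $\varphi$ is not pure. By the Krein–Milman theorem, the interval $[0,\varphi]$ of the lattice $X_e^*$ has an extreme point other than $0$ and $\varphi$. Hence $\varphi=\varphi_1+\varphi_2$ with $\varphi_1,\varphi_2$ positive, nonzero and disjoint.

The functional $\varphi_1-\varphi_2$ takes both signs on the convex set $\{u:u\sim e\}$. So there is $u\sim e$ with $\varphi_1(u)=\varphi_2(u)=\frac12$. Choose $\theta<\frac12$ with $\gamma(X_u)<1+\theta$, and let $0<\varepsilon<\frac12-\theta$. Since $|\varphi_1-\varphi_2|=\varphi$, Theorem 2.5 i) gives $x\in B_u$ with $(\varphi_1-\varphi_2)(x)>1-\varepsilon$. As $|\varphi_i(x)|\le\frac12$, we also have $|\varphi(x)|<\varepsilon$.

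Apply Lemma 5.1 i) to $x,-x,u$. The interval $[x,x+2u]$ contains $x$ and $u$, and similarly for $-x$. Thus $z\ge\pm x-\theta u$, and
$$\varphi(z)>1-\varepsilon-\theta>\tfrac12.\tag{9}$$
If $\pm x\le v\le u$, then $[v-2u,v]$ contains $x$ and $-x$, so $z\le v+\theta u$.

Let $\psi$ be a pure state. Then
$$\inf\{\psi(v):v\in X_e,\ v\ge\pm x\}=|\psi(x)|,$$
because a continuous function on a compact convex set agrees with its upper envelope at extreme points [1, Chapter I, §4]. By interpolation between $\{x,-x\}$ and $\{v,u\}$, the infimum may be restricted to $v\le u$. Therefore
$$\psi(z)\le|\psi(x)|+\theta\psi(u).$$
Passing to the limit gives $\varphi(z)\le\varepsilon+\theta<\frac12$, contrary to (9). ∎

**Theorem 5.3 (Rigidity theorem).** *Let $C$ be a closed reproducing cone in a Banach space $X$, and let $D\subset C$ be admissible. The following are equivalent.*

*i) Under an equivalent norm, $X$ is a Banach lattice with positive cone $C$.*

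*ii) Every nonzero generating space of $C$ is isometric to a $C(K)$-space.*

*iii) $\sup_{u\in D}\gamma(X_u)<(1+\sqrt2)/2$.*

*Proof.* i) ⟹ ii) is Kakutani's theorem, and ii) ⟹ iii) is clear.

iii) ⟹ i). Let $e\in D$. The space $X_e$ is complete, and Lemma 5.1 gives $\sup_{u\sim e}r(u)<\sqrt2$. By Theorem 4.3 and Lemma 5.2, $X_e$ is a vector lattice.

Given $x\in X$, choose $e\in D$ with $x\in X_e$, and let $m$ be the modulus of $x$ in $X_e$. Suppose that $v\ge\pm x$. Choose $e'\in D$ with $e+v\in X_{e'}$, and let $m'$ be the modulus of $x$ in $X_{e'}$. Then $0\le m'\le m$, so $m'\in X_e$, and therefore $m=m'\le v$. Thus $m$ is the modulus of $x$ in $X$, and $X$ is a vector lattice.

By Lemma 2.4 ii) and iii), the lattice norm $x\mapsto\inf\{\|v\|:v\ge|x|\}$ is equivalent to the given norm. ∎

## 6 The converse of the congruence theorem

**Theorem 6.1.** *Let $C$ be a closed reproducing cone in an infinite dimensional separable Banach space $X$. Then $C_N\ne\emptyset$, and the following are equivalent.*

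*i) $C$ is the positive cone of an unconditional basis of $X$.*

*ii) $X_u$ is isometric to $\ell_\infty$ for every $u\in C_N$.*

*iii) $\sup_{u\in C_N}d(X_u,\ell_\infty)<(1+\sqrt2)/2$.*

*Proof.* Let $(v_n)$ be dense in the positive part of the unit ball, and put $u=\sum2^{-n}v_n$. Then $X_u$ is dense in $X$, so $u\in C_N$.

i) ⟹ ii) is the congruence theorem of [8, Section 5], and ii) ⟹ iii) is clear.

iii) ⟹ i). By Theorem 5.3 we may assume that $X$ is a Banach lattice. By Kakutani's theorem and Theorem 2.6, there is a lattice isometry $J:\ell_\infty\to X_u$ with $J\mathbf 1=u$. Let $e_n$ be the images of the unit vectors.

The series $\sum e_n$ converges in $X$. Otherwise there would be disjoint finite sets $F_k$ with $\|J\mathbf 1_{F_k}\|\ge\delta>0$. The images of the indicators of all unions of the $F_k$ would then form an uncountable $\delta$-separated subset of $X$.

The sum of the series lies between each partial sum and $u$, so it equals $u$. For $\xi\in\ell_\infty$,
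$$\Big|J\xi-\sum_{k\le n}\xi_ke_k\Big|\le\|\xi\|_\infty\Big(u-\sum_{k\le n}e_k\Big).$$
Hence the $e_n$ span a dense subspace of $X$. Being positive and pairwise disjoint, they form an unconditional basis whose positive cone is $C$. ∎

## 7 Large isomorphism constants

A Banach space $X$ has the *Gordon–Lewis property* if every absolutely summing operator $X\to Y$, viewed as a map into $Y^{**}$, factors through an $L_1$-space. We use two facts from the theory of operator ideals [11].

First, by trace duality, $X$ has this property if there is $M$ such that
$$|\operatorname{tr}(ST)|\le M\pi_1(S)\pi_1(T^*)\tag{10}$$
for every finite dimensional normed space $F$ and all $T:F\to X$, $S:X\to F$. Second, for operators defined on a $C(K)$-space, the absolutely summing norm $\pi_1$ equals the integral norm.

**Theorem 7.1.** *Let $C$ be a closed reproducing cone in a Banach space $X$. If $\gamma(X_u)<\infty$ for every $u$ in an admissible set $D$, then $X$ has the Gordon–Lewis property.*

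*Proof.* By Lemma 2.4, $C$ is normal. Let $M_0$ be as in Lemma 2.4 iii).

We claim that there is $M_1$ such that, for every $v\in C$ with $\|v\|\le1$, the inclusion $X_v\to X$ factors through a $C(K)$-space with product of norms at most $M_1$. If not, choose $v_n$ for which this fails with $4^n$. Choose $u\in D$ and $k$ with $\sum2^{-n}v_n\le ku$. The inclusion $X_{v_n}\to X_u$ has norm at most $k2^n$. Composing it with one fixed factorization of $X_u\to X$ gives a contradiction for large $n$.

Let $T:F\to X$ satisfy $\pi_1(T^*)\le1$. Choose a finite symmetric set $\{z_1,\dots,z_n\}\subset F$ of vectors of norm at most $2$ whose convex hull contains the unit ball. The set
$$G=\{(x_i)\in X^n:\text{ some }v\text{ with }\|v\|\le3M_0\text{ satisfies }x_i\le v\text{ for all }i\}$$
is a convex neighbourhood of $0$.

Suppose that $(Tz_i)\notin G$. Separation gives $f_1,\dots,f_n\in X^*$, necessarily positive, with
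$$\sum_i f_i(Tz_i)\ge3M_0\Big\|\sum_i f_i\Big\|>0.$$
On the other hand,
$$\sum_i f_i(Tz_i)\le2\sum_i\|T^*f_i\|\le2\sup_{\|x\|\le1}\sum_i|f_i(x)|\le2M_0\Big\|\sum_i f_i\Big\|.$$
This is a contradiction.

So $T$ maps the unit ball of $F$ into some $B_v$ with $\|v\|\le3M_0$. By the claim, $T=RQ$ through a $C(K)$-space, with $\|R\|\|Q\|\le3M_0M_1$. Hence
$$|\operatorname{tr}(ST)|\le\pi_1(SR)\|Q\|\le3M_0M_1\pi_1(S),$$
which proves (10). ∎

The Schatten classes $S_p$, $1\le p<\infty$, $p\ne2$, fail the Gordon–Lewis property [13]. So no closed reproducing cone in these separable spaces has generating spaces isomorphic to $L_\infty$ at all its nonsupport points.

**Theorem 7.2.** *There is a separable Banach space $X$ with a closed reproducing cone $C$ such that $d(X_u,\ell_\infty)\le6$ for every $u\in C_N$, although $X$ is not isomorphic to a complemented subspace of a Banach lattice.*

*Proof.* The Kalton–Peck space $Z$ has an unconditional decomposition into two dimensional subspaces $E_n$, $n\ge1$ [15]. It is not isomorphic to a complemented subspace of a Banach lattice [14]. Renorm it so that the decomposition is $1$-unconditional.

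We first embed $Z$ in a sequence lattice, following [18, Theorem 1.g.5]. Regard $E_n^*$ as a subspace of $Z^*$, and let $(f_{n,j})_j$ be a finite $2^{-n-2}$-net in its unit sphere. Let $L$ be the completion of the finitely supported arrays $l=(l_{n,j})$ under the norm
$$\|l\|=\sup\Big\{\sum_n\beta_n|l_{n,j_n}|:\ \beta_n\ge0,\ \Big\|\sum_n\beta_nf_{n,j_n}\Big\|\le1\Big\},$$
where the sums are finite and the $j_n$ are arbitrary. The unit vectors form a $1$-unconditional basis of $L$.

For finitely supported $z\in Z$, unconditionality gives $\|(f_{n,j}(z))\|\le\|z\|$. Approximating a norming functional of $z$ block by block, with total error at most $\frac14$, gives $\|(f_{n,j}(z))\|\ge\frac35\|z\|$. So we may regard $Z$ as a closed subspace of $L$, with the $E_n$ supported on disjoint finite sets of coordinates.

Put
$$X=\{(p,q)\in L\oplus L:p-q\in Z\},\qquad C=\{(p,q)\in X:p,q\ge0\}.$$
Then $X$ is isomorphic to $Z\oplus L$, so it is not isomorphic to a complemented subspace of a Banach lattice. The cone $C$ is closed. It is reproducing because $(m,m)\in C$ dominates $\pm(p,q)$ for $m=|p|+|q|$.

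Let $u=(p_0,q_0)\in C_N$. All coordinates of $p_0$ and $q_0$ are strictly positive. With coordinatewise operations,
$$\|(p,q)\|_u=\max\{\|p/p_0\|_\infty,\|q/q_0\|_\infty\}.$$
Put $l_0=p_0+q_0$. Let $Z_0$ be the $\ell_\infty$-sum of the spaces $E_n$, normed by $\|z/l_0\|_\infty$. By Auerbach's lemma, $d(Z_0,\ell_\infty)\le2$.

Consider the contraction $X_u\to Z_0\oplus_\infty\ell_\infty$ given by
$$(p,q)\mapsto(z,\xi),\qquad z=p-q,\quad \xi=\tfrac12(p/p_0+q/q_0).$$
Every array dominated by a multiple of $l_0$ belongs to $L$. Hence this map has the inverse
$$p/p_0=(z+2q_0\xi)/l_0,\qquad q/q_0=(-z+2p_0\xi)/l_0,$$
which has norm at most $3$. Therefore $d(X_u,\ell_\infty)\le6$. ∎

## 8 Box constraints and cone-Lipschitz mappings

Let $C$ be a cone in a real vector space, $e\in C$, $u\sim e$ and $f\in X_e^*$. The linear program with box constraint
$$\max f(x)\qquad\text{s.t.}\quad -u\le x\le u\tag{11}$$
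has value $N_f(u)$. A *Lagrange multiplier* for (11) is a pair of positive functionals $\mu_1,\mu_2\in X_e^*$ with $f=\mu_1-\mu_2$ and $(\mu_1+\mu_2)(u)=N_f(u)$. In a lattice, $(f^+,f^-)$ is a multiplier for every box. When multipliers do depend on the box, splitting a box into two can lose value even after both parts are enlarged by a fixed proportion.

**Theorem 8.1.** *Exactly one of the following holds.*

*i) Each $f\in X_e^*$ has one pair $(\mu_1,\mu_2)$ that is a Lagrange multiplier for (11) for all $u\sim e$.*

*ii) For every $0<\theta<(\sqrt2-1)/2$ there are $f\in X_e^*$ and $a,b\in C$ with $u=a+b\sim e$ and*
$$N_f(u)>N_f(a+\theta u)+N_f(b+\theta u).$$

*Proof.* Under i), the right side in ii) equals $(1+2\theta)N_f(u)$, so ii) fails.

If ii) fails, Proposition 4.2 shows that each $N_f$ is additive on $\{u:u\sim e\}$. Choose $\ell\ge\pm f$ with $\ell(e)=N_f(e)$. Given $u\sim e$, take $k$ with $ke-u\sim e$. Then
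$$N_f(u)+N_f(ke-u)=\ell(u)+\ell(ke-u).$$
Since $N_f\le\ell$, we get $N_f(u)=\ell(u)$. So $\mu_1=(\ell+f)/2$ and $\mu_2=(\ell-f)/2$ satisfy i). ∎

Exact penalization in vector optimization [8, Section 9] uses mappings $F$ that are *$C$-Lipschitz of rank $L$ with respect to $e\in C$*, that is,
$$F(s)\le F(t)+L\|s-t\|e.$$
For real-valued functions, the penalty principle is closely tied to extension with the same rank. For cones without RDP, such extension fails by a uniform factor.

**Theorem 8.2.** *Let $C$ be a closed normal cone without RDP in a Banach space $X$, and let $1\le\lambda<(1+\sqrt2)/2$. There are $e\in C$ and a mapping $F$ from $\{-1,1\}^2\subset\ell_\infty^2$ into $X$ that is $C$-Lipschitz of rank $1$ with respect to $e$, but has no extension to the origin of rank $\lambda$ with respect to $e$.*

*Proof.* By Theorem 4.4 there are $e\in C$ and $x,y\in B_e$ for which (1), with $u=e$ and $c=2\lambda-1$, has no solution. Put
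$$F(s_1,s_2)=\tfrac12(s_1s_2e+s_1x+s_2y).$$
Differences of values of $F$ lie in $2B_e$, so $F$ has rank $1$. If an extension of rank $\lambda$ took the value $w/2$ at the origin, then
$$s_1s_2e+s_1x+s_2y-w\in2\lambda B_e$$
for all signs $s_1,s_2$. The upper bounds for $s_1s_2=1$ and the lower bounds for $s_1s_2=-1$ are exactly (1). This is a contradiction. ∎

## References

[1] E. M. Alfsen, *Compact Convex Sets and Boundary Integrals*, Springer, 1971.

[2] C. D. Aliprantis, R. Tourky, *Cones and Duality*, Amer. Math. Soc., 2007.

[3] D. Amir, On isomorphisms of continuous function spaces, Israel J. Math. 3 (1965), 205–210.

[5] G. Aubrun, L. Lami, C. Palazuelos, M. Plávala, Entangleability of cones, Geom. Funct. Anal. 31 (2021), 181–205.

[6] P. Busch, T. Heinosaari, J. Schultz, N. Stevens, Comparing the degrees of incompatibility inherent in probabilistic physical theories, EPL 103 (2013), 10002.

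[7] M. Cambern, On isomorphisms with small bound, Proc. Amer. Math. Soc. 18 (1967), 1062–1066.

[8] L. Cheng, W. Mao, Theory of generating spaces of convex sets and their applications to solvability of convex programs in Banach spaces, arXiv:2210.09596.

[9] C.-H. Chu, H. B. Cohen, Isomorphisms of spaces of continuous affine functions, Pacific J. Math. 155 (1992), 71–85.

[10] B. S. Cirel'son, Quantum generalizations of Bell's inequality, Lett. Math. Phys. 4 (1980), 93–100.

[11] J. Diestel, H. Jarchow, A. Tonge, *Absolutely Summing Operators*, Cambridge Univ. Press, 1995.

[12] J. Gao, K.-S. Lau, On the geometry of spheres in normed linear spaces, J. Austral. Math. Soc. Ser. A 48 (1990), 101–112.

[13] Y. Gordon, D. R. Lewis, Absolutely summing operators and local unconditional structures, Acta Math. 133 (1974), 27–48.

[14] W. B. Johnson, J. Lindenstrauss, G. Schechtman, On the relation between several notions of unconditional structure, Israel J. Math. 37 (1980), 120–129.

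[15] N. J. Kalton, N. T. Peck, Twisted sums of sequence spaces and the three space problem, Trans. Amer. Math. Soc. 255 (1979), 1–30.

[16] Y. Kuramochi, Compatibility of any pair of 2-outcome measurements characterizes the Choquet simplex, Positivity 24 (2020), 1479–1486.

[17] J. Lindenstrauss, Extension of compact operators, Mem. Amer. Math. Soc. 48 (1964).

[18] J. Lindenstrauss, L. Tzafriri, *Classical Banach Spaces I*, Springer, 1977.

[19] M. Plávala, All measurements in a probabilistic theory are compatible if and only if the state space is a simplex, Phys. Rev. A 94 (2016), 042108.
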